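\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sC}{\mathsf{C}}
\DeclareMathOperator*{\avg}{avg}
\begin{document}

\title{Hidden Convexity of Empirical Optimal Transport\\ with Application to Wasserstein GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transport cost between two samples is biased upward, and optimal transport relaxations respond by ignoring everything below a threshold. We study what lies below that threshold. For every bounded cost, the expected transport cost between two samples of size $n$ turns out to be convex in each sampling distribution. This yields debiased losses which have unbiased sample gradients and converge to the transport cost. On Euclidean space they are minimized only by the data distribution, at every batch size $n\ge2$. We then determine how far the uncorrected loss sees below its own noise floor. For uniform data on the $d$-torus, $d\ge3$, and the quadratic cost, the least excess loss of a generator at Wasserstein distance $\epsilon$ is of exact order $\min\{\epsilon^2,n^{1-1/d}\epsilon^{d+1}\}$. In this setting the plug-in Wasserstein test therefore detects every alternative at distance of order $n^{-3/(2d+2)}$, which is polynomially smaller than the empirical error $n^{-1/d}$.
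\end{abstract}

\section{Introduction}

Optimal transport costs are widely used to compare a data distribution $\mu$ with a model $\nu$, notably in Wasserstein GANs \cite{acb}. Usually both distributions are available only through samples. One observes the cost $D_c(\mu_n,\nu_n)$ between two empirical measures, and a stochastic gradient method applied to this cost minimizes
\[
L_n(\mu,\nu)=\E D_c(\mu_n,\nu_n).
\]
This loss does not vanish when the model is correct. For the Wasserstein distance $\W$ of order one in dimension $d\ge3$, its floor $L_n(\mu,\mu)$ is typically of order $n^{-1/d}$ \cite{dudley}.

Mahdian, Blanchet and Glynn \cite{mbg} proposed to offset this bias by minimizing the cost over a transport ball of size $\delta$ around the data. For $\W$, their relaxation equals $(\W-\delta)^+$, so the generator is updated only while the observed cost exceeds $\delta$. They warn against overcompensating, and they describe the method as a flattening of the loss surface. Two questions follow. Can the bias be removed without ever overcompensating? And how far from the data can a generator be if it lies in the flattened region?

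The difficulty is that $L_n(\mu,\cdot)$ is a polynomial of degree $n$ in the generator. Its minimizer need not be $\mu$ \cite{bellemare}. The triangle inequality says nothing about it within distance $n^{-1/d}$ of $\mu$. Moreover, sampling does not in general preserve the convexity of a functional.

We show that for transport between batches of equal size it does (Theorem \ref{convex}). The reason is that the second derivative of $L_n(\mu,\cdot)$ is an average of tree kernels. This answers the first question in two ways. For any cost, relaxing in total variation and subtracting a tangent gives a convex divergence with an unbiased estimator (Theorem \ref{bregman}). For the distance $\W$, three matchings suffice. With $m=(\mu+\nu)/2$ and $\delta_n=2L_n(m,m)$, we have on every compact metric space
\[
(\W(\mu,\nu)-\delta_n)^+\ \le\ L_n(m,\mu)+L_n(m,\nu)-\delta_n\ \le\ \W(\mu,\nu).
\]
In Hilbert space the middle term vanishes only if $\mu=\nu$ (Theorem \ref{jensen}).

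Our main quantitative result answers the second question for uniform data on the torus and the quadratic cost. If $\delta$ exceeds the floor by $\eta\le n^{-2/d}$, the flattened region is a convex set whose Wasserstein radius is of exact order
\[
n^{-1/d}\big(\eta\,n^{2/d}\big)^{1/(d+1)}
\]
(Theorem \ref{modulus}). No regularity of the generator is assumed. The threshold rule, used as a test, then detects all alternatives at distance of order $n^{-3/(2d+2)}$ (Theorem \ref{test}).

Several other corrections have been proposed. The minibatch energy distance \cite{salimans} has unbiased gradients but can be negative \cite{fatras}. The Sinkhorn divergence is convex and positive definite \cite{feydy}, but its sample version is biased. Centering by a second sample, or by permutation, is studied in \cite{papp,hung}. Wasserstein tests are known to be consistent \cite{hallin}, and the separation guarantee of \cite{maillard} is of the order of the empirical error. Tests built on collision counts are known to go below that order \cite{doba}. Our point is that the transport statistic itself does so.

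The combinatorial core of Theorem \ref{convex} is known in discrete convex analysis. Assignment values are M-convex, and the Hessians of M-convex functions are described by tree metrics \cite{hirai}. A similar concavity property underlies the Poisson rounding of \cite{dry}, and on finite spaces Theorem \ref{convex} can also be derived from the theory of Lorentzian polynomials \cite{bh}. We know of no earlier use of this structure in statistical optimal transport. We give a direct proof, which also supplies the quantitative bound needed for Theorem \ref{modulus}.

Section \ref{form} presents the convexity theorem and the two debiased losses. Section \ref{stat} treats the flattened region and the threshold test. All proofs are in the Appendix.

\section{Problem Formulation, Convexity and Debiasing}\label{form}

Let $\cS_X$ and $\cS_Y$ be compact metric spaces, and let $c:\cS_X\times\cS_Y\to[0,\infty)$ be bounded and measurable. The transport cost $D_c(\mu,\nu)$ is the infimum of $\E c(X,Y)$ over couplings of $\mu$ and $\nu$. For batches $x\in\cS_X^n$ and $y\in\cS_Y^n$, and for $0\le k<n$, define
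\[
M_k(x,y)=\frac1n\min\Big\{\sum_{(i,j)\in\pi}c(x_i,y_j):\ \pi\text{ is a matching with }n-k\text{ pairs}\Big\}.
\]
Then $M_0=D_c(\mu_n,\nu_n)$. If the two spaces coincide and $c(x,x)=0$, then $M_k$ is the relaxation of \cite{mbg} over a total variation ball of radius $k/n$. Put
\[
L_{n,k}(\mu,\nu)=\E M_k(X,Y),\qquad \Phi_\nu(y)=n\,\E M_k\big(X,(y,Y_2,\dots,Y_n)\big),
\]
where $X\sim\mu^{\otimes n}$ and $Y\sim\nu^{\otimes n}$ are independent. Thus $L_n=L_{n,0}$. Convexity always refers to mixtures of measures.

\begin{thm}\label{convex}
For every $x\in\cS_X^n$ and $0\le k<n$, the map $\nu\mapsto\int M_k(x,y)\,\nu^{\otimes n}(dy)$ is convex. Hence $L_{n,k}(\mu,\cdot)$ is convex, and for all $\nu_0,\nu$,
\begin{equation}\label{tangent}
L_{n,k}(\mu,\nu)\ge L_{n,k}(\mu,\nu_0)+\int\Phi_{\nu_0}\,d(\nu-\nu_0).
\end{equation}
\end{thm}

In particular the relaxed objective $(L_n(\mu,\cdot)-\delta)^+$ is convex, and so is the region where it vanishes.

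\begin{remark}
The batch sizes matter. With four data points and two generated points $y,y'$, the transport cost equals a separable term minus $\frac18\|\Theta(y)-\Theta(y')\|_\infty$. Here $\Theta(y)\in\R^3$ lists the three balanced signed sums of the costs $c(x_i,y)$, and it can be prescribed freely. Give weights $3,3,-2,-2,-2$ to the points $\pm(1,0,0)$, $(0,1,1)$, $(0,1,-1)$, $(0,-1,1)$. The quadratic form of $\|\cdot\|_\infty$ equals $12$ on these weights, so the expected cost is not convex.
\end{remark}

From now on $\cS_X=\cS_Y=\cS$, the cost is continuous, and $c(x,x)=0$. Inequality \eqref{tangent} says that the right correction for the bias is affine in the generator. Define
\[
B_{n,k}(\mu,\nu)=L_{n,k}(\mu,\nu)-L_{n,k}(\mu,\mu)-\int\Phi_\mu\,d(\nu-\mu).
\]
Let $X'$ be a second data batch, and let $X'^{(j)}$ be this batch with its $j$th point replaced by $Y_j$. Then $B_{n,k}$ is the expectation of
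\[
\widehat B=M_k(X,Y)-M_k(X,X')-\sum_{j=1}^n\big[M_k(X,X'^{(j)})-M_k(X,X')\big].
\]

\begin{thm}\label{bregman}
Let $1\le k<n$. The function $B_{n,k}(\mu,\cdot)$ is convex and nonnegative, and it vanishes at $\mu$. If $\cS\subset\R^d$ and $c(x,y)=|x-y|^p$ with $p>0$, it vanishes only at $\mu$. Moreover,
\[
|B_{n,k}(\mu,\nu)-L_n(\mu,\nu)|\le\frac kn\|c\|_\infty+\frac{2n}k\,L_n(\mu,\mu).
\]
Hence $B_{n,k}(\mu,\nu)\to D_c(\mu,\nu)$ when $n\to\infty$ and $L_n(\mu,\mu)\ll k/n\ll1$.
\end{thm}

The relaxation is needed here. If $k=0$ and $\mu$ is a point mass, then $B_{n,k}(\mu,\cdot)$ is identically zero.

When $c$ is the metric of $\cS$, so that $D_c=\W$, there is a simpler symmetric loss. With $m=(\mu+\nu)/2$ and four independent batches, put
\[
\widehat J=\W(m_n,\mu_n)+\W(m_n,\nu_n)-2\W(m_n,m_n'),\qquad J_n(\mu,\nu)=\E\widehat J.
\]

\begin{thm}\label{jensen}
With $\delta_n=2L_n(m,m)$, we have $(\W(\mu,\nu)-\delta_n)^+\le J_n(\mu,\nu)\le\W(\mu,\nu)$, and
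\[
\mathbb P\big(|\widehat J-J_n|>t\big)\le2\exp\big(-nt^2/(11\operatorname{diam}(\cS)^2)\big).
\]
If $\cS$ is a subset of a Hilbert space and $n\ge2$, then $J_n(\mu,\nu)=0$ only if $\mu=\nu$.
\end{thm}

On $[0,1]^d$ with $d\ge3$, it follows that $\widehat J$ estimates $\W$ with error $O(n^{-1/d})$. This rate is minimax up to a logarithm \cite{nwr}.

\paragraph{Example 1: Symmetric data}
Suppose that a group acts transitively on $\cS$ and preserves both $c$ and $\mu$. Uniform measures on spheres, tori and Hamming cubes are examples. Then $\Phi_\mu$ is constant, and \eqref{tangent} gives
\begin{equation}\label{floor}
L_n(\mu,\nu)\ge L_n(\mu,\mu)\qquad\text{for all }\nu\text{ and }n.
\end{equation}
In this case the constant threshold $\delta=L_n(\mu,\mu)$ never overcompensates.

\paragraph{Example 2: Wasserstein GANs}
Let $\nu_\theta$ be the law of $g_\theta(Z)$. Assume that $g_\theta(z)$ is Lipschitz in $\theta$, uniformly in $z$, and that $c$ is Lipschitz. Then $\widehat B$ and $\widehat J$ are Lipschitz in $\theta$. By Rademacher's theorem, Fubini's theorem and dominated convergence, their gradients are unbiased at almost every $\theta$. In the Euclidean case, if the model contains $\mu$, both objectives are minimized exactly where $\nu_\theta=\mu$. This holds for every $n\ge2$ and in every dimension. We make no claim of convexity in $\theta$.

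\section{The Statistics of the Threshold Rule}\label{stat}

In this section $\cS$ is the torus $\T^d=\R^d/\mathbb Z^d$ with $d\ge3$, the data distribution $\mu$ is uniform, and $c$ is the squared distance. It is known \cite{gt} that
\begin{equation}\label{akt}
L_n(\mu,\mu)=O(n^{-2/d}).
\end{equation}
We continue to measure distances in $\W$.

\begin{thm}\label{modulus}
There is a constant $C=C(d)$ such that, for $n\ge C$ and every probability measure $\nu$,
\[
L_n(\mu,\nu)-L_n(\mu,\mu)\ge C^{-1}\min\big\{\W(\mu,\nu)^2,\ n^{1-1/d}\,\W(\mu,\nu)^{d+1}\big\}.
\]
Conversely, for $0<\epsilon\le1/C$ there is a $\nu$ with $\W(\mu,\nu)\ge\epsilon$ and
\[
L_n(\mu,\nu)-L_n(\mu,\mu)\le C\min\{\epsilon^2,\ n^{1-1/d}\epsilon^{d+1}\}.
\]
\end{thm}

The exponent has a simple meaning. Let the generator have $\epsilon^{-d}$ evenly spread atoms, with $\epsilon\ll n^{-1/d}$. A fraction $n\epsilon^d$ of its samples are repeats. A repeat lies about $\epsilon$ away from where a uniform sample would be, and this costs about $\epsilon n^{-1/d}$. The theorem says that no generator at distance $\epsilon$ hides better, up to a constant.

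\begin{thm}\label{test}
For every $\nu$ we have $\operatorname{Var}D_c(\mu_n,\nu_n)\le C(d)L_n(\mu,\nu)/n$. Let $\alpha\in(0,1)$, and let $\delta$ be the $(1-\alpha)$-quantile of $D_c(\mu_n,\nu_n)$ under $\nu=\mu$. There is $C=C(d,\alpha)$ such that, for $n\ge C$,
\[
\W(\mu,\nu)\ge Cn^{-3/(2d+2)}\quad\Longrightarrow\quad\mathbb P\big(D_c(\mu_n,\nu_n)>\delta\big)\ge1-\alpha.
\]
\end{thm}

\begin{remark}
Take instead $\delta=L_n(\mu,\mu)+\eta$ with $n^{-1/2-1/d}\ll\eta\le n^{-2/d}$. By Theorem \ref{modulus} and the variance bound, this rule has separation radius of exact order $(\eta\,n^{1/d-1})^{1/(d+1)}$. For the exact quantile we do not claim that $n^{-3/(2d+2)}$ is sharp, since the variance bound may not be. We also do not prove an analogue of Theorem \ref{modulus} for nonuniform data or for other costs.
\end{remark}

\appendix

\section{Proof of Theorem \ref{convex}}

Consider $N\ge2$ data points with bounded measurable cost functions $c_1,\dots,c_N$, and a fixed list $\xi$ of $N-2$ generated points. Let $w(y,y')$ be the least total cost of matching $(y,y',\xi)$ to the data points. Let $P_i(y)$ be the least total cost of matching $(y,\xi)$ to the data points other than $i$. Fix any point $o$, and put
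\[
g_i=P_i-c_i,\qquad s_i=\max_{z\in\xi\cup\{o\}}g_i(z).
\]

\begin{prop}\label{tree}
For every finite signed measure $\Delta$ of total mass zero,
\[
\iint w\,d\Delta\,d\Delta\ \ge\ \sum_{i=1}^NI_i,\qquad\text{where}\quad I_i=\int_{s_i}^\infty\Delta(\{g_i>s\})^2\,ds.
\]
\end{prop}

\begin{proof}
Superpose optimal matchings for $(a,b,\xi)$ and $(a',b',\xi)$, treating $a,b,a',b'$ as four distinct vertices. The alternating path that starts at $a$ ends at $a'$ or at $b'$. Exchanging the two matchings along this path gives
\begin{equation}\label{four}
w(a,b)+w(a',b')\ge\min\{w(a',b)+w(a,b'),\ w(b',b)+w(a',a)\}.
\end{equation}
Let $U(a,b)=w(a,b)-w(a,o)-w(o,b)+w(o,o)$. With $(a',b')=(z,o)$, inequality \eqref{four} reads $U(a,b)\ge\min\{U(a,z),U(z,b)\}$. Taking $z=o$ shows that $U\ge0$. Each relation $\{U>u\}$ is symmetric and transitive, so it splits its domain into classes. By Fubini's theorem,
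\begin{equation}\label{layers}
\iint w\,d\Delta\,d\Delta=\iint U\,d\Delta\,d\Delta=\int_0^\infty\ \sum_{A\text{ a class of }\{U>u\}}\Delta(A)^2\,du.
\end{equation}

We now identify some of these classes. Among matchings of $(y,y',\xi)$, the best one that gives $i$ to $y$ costs $P_i(y)+P_i(y')-g_i(y)$. The best one that gives $i$ to some $z\in\xi$ costs $c_i(z)+w'(y,y')$, where $w'$ refers to the problem without $i$ and $z$. By \eqref{four},
\[
w'(y,y')\ge w'(y,z)+w'(y',z)-w'(z,z)=P_i(y)+P_i(y')-P_i(z).
\]
So this matching costs at least $P_i(y)+P_i(y')-g_i(z)$. Therefore
\[
w(y,y')\ge P_i(y)+P_i(y')-\max\{g_i(y),g_i(y'),s_i\},
\]
with equality if $g_i(y)>s_i$. Put $\kappa_i=w(o,o)-2P_i(o)$, and let $g_i(a)>s_i$. Substitution gives
\[
U(a,b)=\kappa_i+\min\{g_i(a),g_i(b)\}\ \text{ if }g_i(b)>s_i,\qquad U(a,b)\le\kappa_i+s_i\ \text{ otherwise}.
\]
The choice $b=o$ shows that $\kappa_i+s_i\ge0$. Hence, for $s>s_i$, the set $\{g_i>s\}$ is either empty or a class at the positive level $u=\kappa_i+s$. Finally, if $g_i(a)>s_i$, every optimal matching of $(a,o,\xi)$ gives $i$ to $a$. So the classes obtained from different indices $i$ are disjoint, and the claim follows from \eqref{layers}.
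\end{proof}

The case $n=1$ of the theorem is linear. For $n\ge2$, add $k$ dummy data points and $k$ dummy generated points, with cost zero on every pair involving a dummy. Since $c\ge0$, the least cost of a perfect matching in the enlarged problem is $nM_k$. Along a segment $\nu_t=\nu_0+t\Delta$ of probability measures,
\begin{equation}\label{hessian}
\frac{d^2}{dt^2}\int M_k(x,y)\,\nu_t^{\otimes n}(dy)=(n-1)\,\E\iint w\,d\Delta\,d\Delta,
\end{equation}
where $\xi$ consists of the dummies and $n-2$ samples from $\nu_t$. This is nonnegative by Proposition \ref{tree}. After averaging over $x$, the first derivative at $t=0$ is $\int\Phi_{\nu_0}d\Delta$, which gives \eqref{tangent}. \qed

\section{Proof of Theorem \ref{bregman}}

Convexity and nonnegativity follow from Theorem \ref{convex}, and $B_{n,k}(\mu,\mu)=0$ by definition.

Let $\Pi_j$ be the least total cost of a matching with $j$ pairs between $X$ and $(X_2',\dots,X_n')$. This is the value of a linear program with right-hand side $j$, so it is convex in $j$. For every $y$,
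\[
\Pi_{n-k-1}\le nM_k\big(X,(y,X_2',\dots,X_n')\big)\le\Pi_{n-k}.
\]
By convexity, $\Pi_{n-k}-\Pi_{n-k-1}\le\Pi_{n-1}/k$. Also $\E\Pi_{n-1}\le nL_n(\mu,\mu)$. So the oscillation of $\Phi_\mu$ is at most $nL_n(\mu,\mu)/k$. Together with $0\le L_n-L_{n,k}\le k\|c\|_\infty/n$, this proves the stated bound. The limit follows because $D_c$ is weakly continuous.

Now let $c(x,y)=|x-y|^p$, and suppose that $B_{n,k}(\mu,\nu)=0$. The conditional expectation $\E[\widehat B\mid X=x]$ is continuous in $x$, and it is nonnegative by Theorem \ref{convex}. It therefore vanishes at $x=(z,\dots,z)$ for every $z\in\operatorname{supp}\mu$. For this batch,
\[
n\,\E M_k(x,Y)=\int_0^\infty\psi\big(\nu\{c(z,\cdot)>s\}\big)\,ds,\qquad\psi(q)=\E(\mathrm{Bin}(n,q)-k)^+.
\]
The function $\psi$ is strictly convex, since $\psi''(q)=n(n-1)\mathbb P(\mathrm{Bin}(n-2,q)=k-1)$. Hence $\mu$ and $\nu$ give the same mass to $\{c(z,\cdot)>s\}$ for almost every $s$, and then for every $s$ by right continuity. So they agree on all closed balls centered in $\operatorname{supp}\mu$. By the differentiation theorem for Radon measures \cite{eg}, the absolutely continuous part of $\nu$ with respect to $\mu$ has density one. Thus $\nu=\mu$. \qed

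\section{Proof of Theorem \ref{jensen}}

Theorem \ref{convex} gives $J_n\ge0$. By Kantorovich--Rubinstein duality, $\W$ is a norm of the difference of its arguments. Hence $L_n(m,\mu)\ge\W(m,\mu)=\W(\mu,\nu)/2$. Coupling the samples from $\mu$ optimally with samples from $m$ gives $L_n(m,\mu)\le L_n(m,m)+\W(\mu,\nu)/2$. The same bounds hold for $\nu$, and adding them proves the two inequalities.

Changing one point in $m_n$, $\mu_n$, $\nu_n$ or $m_n'$ changes $\widehat J$ by at most $4$, $1$, $1$ or $2$ times $\operatorname{diam}(\cS)/n$, respectively. McDiarmid's inequality gives the tail bound.

Suppose that $J_n=0$, and let $\Delta=\mu-\nu$. Then $L_n(m,\cdot)$ is affine between $\mu$ and $\nu$. By \eqref{hessian} and continuity, $\iint w\,d\Delta\,d\Delta=0$ whenever all points of $x$ and $\xi$ lie in $\operatorname{supp}m$. Take $\xi=(x_3,\dots,x_n)$. Common points cancel in $\W$, so with $g=c(x_2,\cdot)-c(x_1,\cdot)$,
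\[
w(y,y')=c(x_2,y)+c(x_2,y')-\max\{g(y),g(y')\},\qquad\iint w\,d\Delta\,d\Delta=\int_\R\Delta(\{g>s\})^2ds.
\]
Therefore $\int g\,d\Delta=0$. So $x\mapsto\int c(x,y)\Delta(dy)$ is constant on $\operatorname{supp}m$, and $\iint c\,d\Delta\,d\Delta=0$. In a separable Hilbert space this forces $\Delta=0$ \cite{lyons}. \qed

\section{Proof of Theorem \ref{modulus}}

From here on, constants and the symbols $\lesssim,\gtrsim$ depend only on $d$, unless stated otherwise. In the proof of Theorem \ref{modulus}, $n$ is large. Functions on $\T^d$ are regarded as periodic functions on $\R^d$, and balls $B(y,r)$ are open. We write $\mathsf M$ for the Hardy--Littlewood maximal operator, which is bounded on $L^2(\T^d)$. Put
\[
h=1/\lfloor n^{1/d}\rfloor,\qquad L(\nu)=L_n(\mu,\nu),\qquad\Xi(\nu)=L(\nu)-L(\mu).
\]
By \eqref{floor} and \eqref{akt}, $\Xi\ge0$ and $L(\mu)\lesssim h^2$.

Let $\sC$ denote the least total cost of a perfect matching of a configuration. For samples $X_i\sim\mu$ and $Y_j\sim\nu$, define
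\[
\phi(y)=\sC(X_1,\dots,X_n;y,Y_2,\dots,Y_n)=\min_i\{c(X_i,y)+R_i\},
\]
where $R_i$ is the cost of matching the remaining points. The function $\phi-|\cdot|^2$ is concave. Call $p$ a supergradient at $y$ if $\phi(z)\le\phi(y)+p\cdot(z-y)+|z-y|^2$ for all $z$. Let $\Lambda(y)$ be the largest norm of a supergradient at $y$.

Choose an optimal matching uniformly at random, and let $Z(y)$ be a shortest vector from $y$ to its partner. Then $-2Z(y)$ is a supergradient. With $e_\nu(y)=\E|Z(y)|^2$, we have $\E\Lambda(y)^2=4e_\nu(y)$ for almost every $y$. By exchangeability, $Y_1+Z(Y_1)$ is uniform and
\begin{equation}\label{coupling}
D_c(\mu,\nu)\le\int e_\nu\,d\nu=L(\nu).
\end{equation}

The following three statements are proved in Appendices \ref{app:semi}--\ref{app:local}.

\begin{lemma}\label{semi}
(a) For every $y$, $\sup_{B(y,h)}\Lambda\lesssim h+\avg_{B(y,4h)}\Lambda$.

(b) Let $p$ be a supergradient at $z$. At every point of $B(z-p/8,|p|/32)$, every supergradient has norm at least $|p|/4$.
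\end{lemma}

\begin{prop}\label{displacement}
There is $C_0=C_0(d)>0$ such that, for every $\nu$ and every smooth $f$,
\begin{gather}
\Big|\int f\,d(\nu-\mu)\Big|\le\|\nabla f\|_\infty\,\Xi(\nu)^{1/2}+\|\nabla^2f\|_\infty\,L(\nu),\label{low}\\
\int(e_\nu-C_0h^2)^+\,d\nu\le2\,\Xi(\nu).\label{long}
\end{gather}
\end{prop}

\begin{prop}\label{local}
Suppose that $\Xi(\nu)\le\chi h^2$ with $0<\chi\le1$, and let $\Delta=\nu-\mu$. There is a signed measure $\Delta'$ with
\[
\|\Delta-\Delta'\|_{TV}\lesssim\chi,\qquad\sum_{\omega\in\mathbb Z^d}|\widehat{\Delta'}(\omega)|^2(1+h|\omega|)^{-d-1}\lesssim\chi.
\]
\end{prop}

\subsection{The lower bound}

If $\Xi(\nu)>h^2$, then \eqref{coupling} gives $\W(\mu,\nu)^2\le L(\nu)\lesssim\Xi(\nu)$. Otherwise let $\Xi(\nu)\le\theta^{d+1}h^2$ with $0<\theta\le1$. It suffices to show that $\int f\,d\Delta\lesssim\theta h$ for every $1$-Lipschitz $f$.

Define $f_a$ by $\widehat{f_a}(\omega)=e^{-a^2|\omega|^2}\widehat f(\omega)$. Then $\|f-f_a\|_\infty\lesssim a$, $\|\nabla f_a\|_\infty\le1$ and $\|\nabla^2f_a\|_\infty\lesssim1/a$. Write
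\[
f=(f-f_{\theta h})+g+f_{h/\theta},\qquad g=f_{\theta h}-f_{h/\theta}.
\]
The first term contributes $O(\theta h)$. So does the last, by \eqref{low}. Since $\sum|\omega|^2|\widehat f(\omega)|^2\le1$, separating the ranges $h|\omega|\le1$ and $h|\omega|>1$ gives
\[
\sum_\omega|\widehat g(\omega)|^2(1+h|\omega|)^{d+1}\lesssim\frac{h^2}{\theta^2}+\sup_{u>0}h^{d+1}u^{d-1}e^{-2\theta^2h^2u^2}\lesssim h^2\theta^{1-d}.
\]
The last step uses $d\ge3$. Apply Proposition \ref{local} with $\chi=\theta^{d+1}$. By the Cauchy--Schwarz inequality, $|\int g\,d\Delta'|\lesssim\theta h$. Finally, $|\int g\,d(\Delta-\Delta')|\lesssim(h/\theta)\theta^{d+1}\le\theta h$.

\subsection{The upper bound}

We use a random alternative which differs from $\mu$ only through collisions, in the spirit of \cite{paninski}. Partition $\T^d$ into cubes of side $\ell$, with $1/\ell$ an integer. Choose an independent uniform point in each cube, and let $\nu$ give equal mass to these points. Since $\nu$ has $\ell^{-d}$ atoms, a volume count gives $\W(\mu,\nu)\gtrsim\ell$. So we can choose $\ell\asymp\epsilon$ with $\W(\mu,\nu)\ge\epsilon$. If $\sqrt d\,\ell\ge h$, then $L(\nu)\le2L(\mu)+2d\ell^2\lesssim\ell^2$, which is enough.

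Suppose that $\sqrt d\,\ell<h$. Draw a uniform sample $Y_1,\dots,Y_n$, and move each point onto the first sample point in its cube. The result has the law of a sample from the random measure $\nu$. Only points that share a cube are moved. We keep the optimal matching of the uniform sample, and define $\Lambda$ from that sample. Exchangeability gives
\[
\E\,\Xi(\nu)\lesssim\ell\sum_{j\ge2}\E\big[\mathbf 1\{Y_1,Y_j\text{ share a cube}\}\,(h+\Lambda(Y_1))\big]\lesssim\ell^{d+1}\sum_{j\ge2}\E\Big[h+\avg_{B(Y_j,4h)}\Lambda\Big].
\]
The second step uses Lemma \ref{semi}(a) and the independence of $Y_1$ from $\phi$ and $Y_j$. Let $N(y)$ count the points $Y_j$ in $B(y,4h)$. Then $\E N(y)^2\lesssim1$ and $\E\int\Lambda^2=4L(\mu)\lesssim h^2$. So the last sum is $\lesssim nh+n\,\E\int\Lambda N\lesssim nh$. Some realization of $\nu$ therefore has $\Xi(\nu)\lesssim nh\ell^{d+1}$. \qed

\section{Proof of Theorem \ref{test}}

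We apply the Efron--Stein inequality to the total cost $\sC$. As a function of $X_1$, its gradient has norm twice the length of the edge at $X_1$, almost everywhere. By the Poincar\'e inequality, the expected conditional variance in $X_1$ is $\lesssim L(\nu)$.

The conditional variance in $Y_1$ is $\operatorname{Var}_\nu\phi$. Since $\phi$ is $\sqrt d$-Lipschitz,
\[
\operatorname{Var}_\nu\phi\lesssim\operatorname{Var}_\mu\phi+D_c(\mu,\nu)\lesssim\int\Lambda^2+L(\nu).
\]
Let $(V,Y)$ be an optimal coupling of $\mu$ and $\nu$, independent of $\phi$. Put
\[
F(v)=\E\big[\operatorname{dist}(V,Y)+2|Z(Y)|\ \big|\ V=v,\phi\big].
\]
By \eqref{coupling}, $\E\int F^2\lesssim L(\nu)$. If $p$ is a supergradient at $z$, Lemma \ref{semi}(b) gives $F\ge|p|/64$ almost everywhere on $B(z-p/8,|p|/64)$. Hence $\Lambda\lesssim\mathsf MF$, and $\E\int\Lambda^2\lesssim L(\nu)$. So $\operatorname{Var}\sC\lesssim nL(\nu)$, which is the variance bound.

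By Chebyshev's inequality, $\delta\le L(\mu)+O(h/\sqrt{\alpha n})$. Suppose that $\W(\mu,\nu)\ge Kn^{-3/(2d+2)}$ with $K\ge1$. Since $3/(d+1)\le1/2+1/d$, Theorem \ref{modulus} gives $\Xi(\nu)\gtrsim K^2h/\sqrt n$. For $K$ large in terms of $d$ and $\alpha$, a second use of Chebyshev's inequality yields
\[
\mathbb P\big(D_c(\mu_n,\nu_n)\le\delta\big)\lesssim\frac{h^2+\Xi(\nu)}{n\,\Xi(\nu)^2}\lesssim K^{-2}.
\]
Enlarging $K$ finishes the proof. \qed

\section{Proof of Lemma \ref{semi}}\label{app:semi}

For a convex function $u$, the Lipschitz constant on $B(y,h)$ is $\lesssim h^{-1}\avg_{B(y,4h)}|u|$ \cite[Section 6.3]{eg}. After subtracting the mean, the Poincar\'e inequality bounds this by a multiple of $\avg_{B(y,4h)}|\nabla u|$. Taking $u=|\cdot-y|^2-\phi$ proves (a).

For (b), let $q$ be a supergradient at a point $y$ of the ball. Adding the two supergradient inequalities gives $q\cdot(z-y)\ge p\cdot(z-y)-2|z-y|^2$. Here $p\cdot(z-y)\ge3|p|^2/32$ and $|z-y|\le5|p|/32$. Hence $|q|\ge46|p|/160\ge|p|/4$. \qed

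\section{Proof of Proposition \ref{displacement}}

Let $b(y)=\E Z(y)$, and let $\nu'$ be the image of $\nu$ under $y\mapsto y+b(y)$. Move each generated point by $b$ and keep the matching. By \eqref{floor},
\[
L(\mu)\le L(\nu')\le\E|Z(Y_1)-b(Y_1)|^2=L(\nu)-\int|b|^2d\nu.
\]
So $\int|b|^2d\nu\le\Xi(\nu)$. Since $\int f\,d(\mu-\nu)=\E[f(Y_1+Z(Y_1))-f(Y_1)]$, Taylor's formula gives \eqref{low}.

For \eqref{long}, add to the space of generated points a second, marked copy of $\T^d$, on which all costs are halved. Fix a Borel set $A$. Let $\nu^A$ be $\nu$ with the points of $A$ marked. Keeping the optimal matching of the unmarked points gives
\[
L(\nu^A)\le L(\nu)-\tfrac12\int_Ae_\nu\,d\nu.
\]
For the rest of the proof, define $\phi$, $R_i$ and $\Lambda$ from uniform generated points, and put $\phi'(y)=\min_i\{c(X_i,y)/2+R_i\}$. By translation invariance, $\E\phi(y)$ and $\E\phi'(y)$ do not depend on $y$. Inequality \eqref{tangent} on the enlarged space, at the unmarked uniform measure, gives
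\[
L(\nu^A)\ge L(\mu)-\nu(A)\,\E\int(\phi-\phi').
\]
It remains to show that $\E\int(\phi-\phi')\le C_0h^2/2$. The choice $A=\{e_\nu>C_0h^2\}$ then proves \eqref{long}.

Since $R_i\ge\phi(X_i)$,
\[
\phi(y)-\phi'(y)\le\sup_{x\in\R^d}\big\{\phi(y)-\phi(x)-|x-y|^2/2\big\}.
\]
Take an $x$ for which the expression in braces is positive, and let $R$ be the maximum of $\Lambda$ on the segment $[x,y]$. Then $|x-y|\le2R$, and the expression is at most $2R^2$. By Lemma \ref{semi}(b), $\Lambda\ge R/4$ on a ball of radius $R/32$ inside $B(y,3R)$. So $R\lesssim\mathsf M\Lambda(y)$. It follows that $\E\int(\phi-\phi')\lesssim\E\int\Lambda^2=4L(\mu)\lesssim h^2$. \qed

\section{Proof of Proposition \ref{local}}\label{app:local}

We show that, at most locations and with probability bounded below, the sets $\{g_i>s\}$ of Proposition \ref{tree} include small simplices in random position. These detect $\Delta$ through the following estimate, which is of a kind introduced by Beck \cite{beck}.

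\begin{lemma}\label{fourier}
Let $A\subset\R^d$ be a nonempty bounded open convex set. There is $\gamma_A>0$ such that, for all $\omega\in\R^d$,
\[
\int_{O(d)}\int_0^1\big|\widehat{\mathbf 1_{sQA}}(\omega)\big|^2\,ds\,dQ\ge\gamma_A(1+|\omega|)^{-d-1}.
\]
\end{lemma}

The lemma is proved in Appendix \ref{app:fourier}.

\paragraph{Step 1: Good locations.}
Let $E=\{e_\nu>2C_0h^2\}$. By \eqref{long}, $\nu(E)\lesssim\chi$. For $y\notin E$ we have $|Z(y)|\le2\sqrt{C_0}\,h$ with probability at least $1/2$. Since $Y_1+Z(Y_1)$ is uniform, every cube $Q$ of side $h$ satisfies $\nu(Q\setminus E)\le C_1h^d$, for some $C_1\ge1$.

Partition $\T^d$ into such cubes, and let $H$ be the union of those with $\nu(Q)>2C_1h^d$. Then $\mu(H)\le\nu(H)\le2\nu(E)\lesssim\chi$. Let $\Delta'$ be the restriction of $\Delta$ to the complement of $H$. Thus
\begin{equation}\label{light}
\|\Delta-\Delta'\|_{TV}\lesssim\chi,\qquad|\Delta'|(B(y,h))\lesssim h^d\quad\text{for all }y.
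\end{equation}

Choose a constant $t_0\in(0,1/2]$ such that $nt_0\,\nu(B(y,h))\le1/16$ whenever $B(y,h)$ misses $H$. Let $\nu_t=\mu+t\Delta$. The function $L(\nu_t)$ is convex and has derivative zero at $t=0$. So we can fix $t\in(0,t_0)$ at which its second derivative is at most $2\Xi(\nu)/t_0$. From now on the generated points have law $\nu_t\ge\mu/2$, and the point $o$ is uniform and independent. By \eqref{hessian} and Proposition \ref{tree},
\begin{equation}\label{budget}
n^2\,\E I_1\lesssim\chi h^2.
\end{equation}

Call $y_0$ \emph{good} if $B(y_0,h)$ misses $H$ and $\avg_{B(y_0,4h)}(e_{\nu_t}-C_0h^2)^+\le h^2$. Convexity gives $\Xi(\nu_t)\le\chi h^2$. By \eqref{long} for $\nu_t$ and Markov's inequality, the points that are not good have volume $\lesssim\chi$.

\paragraph{Step 2: Room for new points.}
For a configuration $\cE$ with equally many data and generated points, let
\[
\Sigma(\cE)=\{(x,y):\sC(\cE+x+y)=\sC(\cE)+c(x,y)\}.
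\]
These are the pairs that can be added to an optimal matching without destroying its optimality. Define
\[
V_{y_0}(\cE)=\{x_0:\ |x_0-y_0|\le Kh,\ B(x_0,r)\times B(y_0,r)\subset\Sigma(\cE)\}.
\]
Let $\cE_N$ be a random configuration with $N$ points of each kind. We claim that there are a constant $K\ge1$ and a radius $r\asymp h$, $r\le h$, such that
\begin{equation}\label{room}
\E\,\mu\big(V_{y_0}(\cE_{n-d-2})\big)\gtrsim1/n\qquad\text{for every good }y_0.
\end{equation}

We work in the ball $B(y_0,2Kh)$, which is Euclidean for large $n$. Any competing matching pairs $y$ with a data point of $\cE$, and $x$ with a generated point of $\cE$. Expanding the squares, we see that $(x,y)\in\Sigma(\cE)$ if and only if
\begin{equation}\label{constraints}
(x-\tilde X)\cdot(y-\tilde Y)\ge\beta:=\tfrac12\big[\sC(\cE)-\sC(\cE-X-Y)-|\tilde X-\tilde Y|^2\big]
\end{equation}
for all data points $X$ and generated points $Y$ of $\cE$, and all their lifts $\tilde X,\tilde Y$ to $\R^d$. In particular, the section of $\Sigma(\cE)$ at $y_0$ is convex.

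Consider the event $\mathcal A$ on which
\[
\sup_{B(y_0,h)}\Lambda\le2Kh,\qquad\phi(y_0)\le nK^2h^2/4,\qquad Y_2,\dots,Y_n\notin B(y_0,\rho).
\]
Since $y_0$ is good, Lemma \ref{semi}(a) gives $\E\sup_{B(y_0,h)}\Lambda^2\lesssim h^2$. Also $\E\phi(y_0)\le nL(\nu_t)+d\lesssim nh^2$. So the first two conditions each fail with probability at most $1/8$ if $K$ is a large constant. By the choice of $t_0$, the same holds for the third if $\rho/h$ is a small constant. Thus $\mathbb P(\mathcal A)\ge1/2$.

Let $\cE=(X_2,\dots,X_n;Y_2,\dots,Y_n)$ and $x_0=X_1$. The event $\mathcal A$ is symmetric in the data points, and one of them is an optimal partner for $y_0$. So with probability at least $1/(2n)$, the event $\mathcal A$ holds and $(x_0,y_0)\in\Sigma(\cE)$. In that case $|x_0-y_0|\le Kh$. The points of a convex subset of $B(y_0,2Kh)$ lying within $\rho$ of its boundary have volume $\lesssim\rho(Kh)^{d-1}$. Decrease the constant $\rho/h$ until this volume is at most $1/(4n)$. Since $x_0$ is uniform and independent of $\cE$, with probability at least $1/(4n)$,
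\begin{equation}\label{deep}
\mathcal A\text{ holds and }B(x_0,\rho)\times\{y_0\}\subset\Sigma(\cE).
\end{equation}

Assume \eqref{deep}. The slack $S$ of any constraint \eqref{constraints} at $(x_0,y_0)$ satisfies $S\ge\rho|y_0-\tilde Y|\ge\rho^2$. Put $r=\rho^2/(9Kh)$. Suppose that $(x_0,y)\notin\Sigma(\cE)$ for some $y\in B(y_0,3r)$. An optimal matching for $y$ then gives a violated constraint with $|\tilde X-y|\le\Lambda(y)/2\le Kh$. Hence $|x_0-\tilde X|\le3Kh$, and the slack of this constraint at $(x_0,y)$ is at least $\rho^2-9Khr=0$, a contradiction. So every constraint holds on $\{x_0\}\times B(y_0,3r)$, which gives $S\ge3r|x_0-\tilde X|$. On $B(x_0,r)\times B(y_0,r)$ the slack is therefore at least
\[
S-r|y_0-\tilde Y|-r|x_0-\tilde X|-r^2\ge0.
\]
We have shown that
\[
\E\big[\mu(V_{y_0}(\cE_{n-1}));\ \sC(\cE_{n-1})\le nK^2h^2/4\big]\ge1/(4n).
\]

On this last event, an optimal matching has at least $n/2$ edges of length at most $Kh$. Deleting pairs of an optimal matching can only enlarge $\Sigma$, because every part of an optimal matching is optimal. There are at least $(n/4)^{d+1}$ ordered ways to delete $d+1$ such short pairs. On the other hand, there are at most $n^{2d+2}$ ordered choices of $d+1$ disjoint pairs of indices. For each choice, all the pairs are short with probability $\lesssim h^{d(d+1)}$, independently of the remaining points. Hence
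\[
(n/4)^{d+1}/(4n)\lesssim n^{2d+2}h^{d(d+1)}\,\E\,\mu\big(V_{y_0}(\cE_{n-d-2})\big),
\]
which is \eqref{room}.

We record two consequences of $x_0\in V_{y_0}(\cE)$.

(i) $\cE$ has no data point in $B(x_0,r)$ and no generated point in $B(y_0,r)$. Indeed, an optimally matched pair, with nearest lifts, has $\beta=0$. If either of its points lay in the corresponding ball, \eqref{constraints} would fail somewhere on the product of the balls.

(ii) If $\mathcal F$ consists of equally many data points in $B(x_0,r)$ and generated points in $B(y_0,r)$, then $\sC(\cE+\mathcal F)=\sC(\cE)+\sC(\mathcal F)$. To see this, superpose any perfect matching with an optimal matching of $\cE$. Each alternating cycle has nonnegative net cost. Each alternating path joins some $x$ and $y$ of $\mathcal F$, and has net cost at least $\sC(\cE+x+y)-\sC(\cE)=c(x,y)$.

\paragraph{Step 3: Small simplices.}
A \emph{shape} is a list $\sigma=(a_0,\dots,a_{d+1};b_1,\dots,b_d)$ of points of the unit ball. For $1\le k\le d+1$, let $\tau_k$ be the least total cost of matching the $b_l$ to $\{a_1,\dots,a_{d+1}\}\setminus\{a_k\}$, for the cost $-2a\cdot b$. Put
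\[
g_\sigma(y)=\min_k\{2(a_0-a_k)\cdot y+\tau_k\}.
\]
Suppose that $a_0$ is interior to the convex hull of $a_1,\dots,a_{d+1}$. Then the $d+1$ affine functions agree at a unique point $v_\sigma$, and for $s>0$,
\[
\{g_\sigma>g_\sigma(v_\sigma)-s\}=v_\sigma+sA_\sigma,\qquad A_\sigma=\{z:2(a_k-a_0)\cdot z<1\text{ for all }k\}.
\]
The set $A_\sigma$ is a bounded open simplex. Call $\sigma$ \emph{regular} if, in addition, $|v_\sigma|<1$ and $v_\sigma\ne b_l$ for all $l$.

Regular shapes form a set of positive measure, invariant under $O(d)$. Indeed, $|v_\sigma|<1$ once the $b_l$ are small enough. Also, for almost every shape, the optimal matching of $(b_l,b_1,\dots,b_d)$ to $a_1,\dots,a_{d+1}$ is unique up to exchanging the two copies of $b_l$. Only two indices $k$ then attain the minimum at $y=b_l$. Since $d+1>2$, this gives $v_\sigma\ne b_l$.

For regular $\sigma$, let $s_\sigma>0$ be the supremum of those $s\le1$ for which the closure of $v_\sigma+sA_\sigma$ lies in the open unit ball and misses every $b_l$. Define
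\[
\Psi(y_0,\sigma)=\int_0^{s_\sigma}\Delta'\big(y_0+r(v_\sigma+sA_\sigma)\big)^2\,ds.
\]

Now consider the configuration that defines $I_1$, namely $X_1,\dots,X_n$, the list $\xi$ of $n-2$ generated points, and $o$. For good $y_0$, let $\mathcal G(x_0,y_0)$ be the event that the following conditions hold.
\begin{enumerate}
\item The data points in $B(x_0,r)$ are $X_1=x_0+ra_0$ and exactly $d+1$ others, $x_0+ra_k$. Exactly $d$ points of $\xi$, written $y_0+rb_l$, lie in $B(y_0,r)$. Both lists are in the order of their indices.
\item The resulting shape $\sigma$ is regular, and $o\notin B(y_0,r)$.
\item The other data points and points of $\xi$ form a configuration $\cE$ with $x_0\in V_{y_0}(\cE)$.
\end{enumerate}
The function $\tilde g(y)=P_1(y)-|y-X_1|^2$ is concave on $\R^d$, and $g_1(y)=\max_{z\in\mathbb Z^d}\tilde g(y+z)$. On $\mathcal G(x_0,y_0)$, property (ii) shows that $\tilde g(y_0+ry)-r^2g_\sigma(y)$ is constant for $|y|<1$. By concavity, a superlevel set of $\tilde g$ that meets this ball in a nonempty relatively compact subset has no other points. Hence
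\[
\{g_1>\max g_1-r^2s\}=y_0+r(v_\sigma+sA_\sigma)\qquad(0<s<s_\sigma).
\]
These sets miss $\xi$ and $o$, so their levels are at least $s_1$. They also miss $H$. Thus $I_1\ge r^2\Psi(y_0,\sigma)$ on $\mathcal G(x_0,y_0)$.

For a given configuration, $\mathcal G(x_0,y_0)$ can hold only if $x_0$ is within $r$ of $X_1$ and $y_0$ is within $r$ of the unique maximizer of $g_1$. Therefore
\[
I_1\gtrsim r^{2-2d}\int_{\text{good}}\int_{\T^d}\mathbf 1_{\mathcal G(x_0,y_0)}\,\Psi(y_0,\sigma)\,dx_0\,dy_0.
\]
Take expectations. There are $\binom{n-1}{d+1}\binom{n-2}d\gtrsim n^{2d+1}$ choices for the indices in condition 1, and they give disjoint events. By (i), condition 3 already keeps the other points out of the two balls. The $2d+2$ chosen points are independent of $\cE$, and their joint law dominates $2^{-d}$ times Lebesgue measure. Using \eqref{room} and $nr^d\asymp1$, we obtain
\begin{equation}\label{gain}
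\E I_1\gtrsim r^{2-2d}\,n^{2d+1}\,r^{d(2d+2)}\,\frac1n\int_{\text{good}}\int\Psi\,d\sigma\,dy_0\gtrsim h^2\int_{\text{good}}\int\Psi\,d\sigma\,dy_0,
\end{equation}
where $\sigma$ ranges over the regular shapes.

\paragraph{Step 4: Conclusion.}
By \eqref{light}, $\Psi\lesssim h^{2d}$ everywhere, and the points that are not good have volume $\lesssim\chi$. Together with \eqref{budget} and \eqref{gain}, this gives
\[
\int_{\T^d}\int\Psi\,d\sigma\,dy_0\lesssim\chi h^{2d}.
\]
By Parseval's identity, the left side equals
\[
r^{2d}\sum_\omega|\widehat{\Delta'}(\omega)|^2\int\!\!\int_0^{s_\sigma}\big|\widehat{\mathbf 1_{sA_\sigma}}(r\omega)\big|^2\,ds\,d\sigma.
\]
Rotating $\sigma$ rotates $A_\sigma$ and leaves $s_\sigma$ unchanged. By Lemma \ref{fourier}, applied to each set $s_\sigma A_\sigma$, the double integral is $\gtrsim(1+r|\omega|)^{-d-1}$. Since $r\asymp h$, the proposition follows. \qed

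\section{Proof of Lemma \ref{fourier}}\label{app:fourier}

Here constants may depend on $A$. Put $F=|\widehat{\mathbf 1_A}|^2$. The integral in the lemma is continuous and positive in $\omega$, so we may assume that $|\omega|$ is large. In polar coordinates it is a constant multiple of
\begin{equation}\label{polar}
|\omega|^{-2d-1}\int_{|\zeta|\le|\omega|}|\zeta|^{d+1}F(\zeta)\,d\zeta.
\end{equation}
For $|z|\le1$ we have $\|\mathbf 1_A-\mathbf 1_{A+z}\|_2^2\asymp|z|$. Applying Plancherel's theorem and averaging over $|z|\le1/R$ gives
\[
\int F(\zeta)\min\{1,|\zeta|^2/R^2\}\,d\zeta\asymp1/R\qquad(R\ge1).
\]
Let $\kappa\in(0,1)$ and $R\ge1/\kappa$. The upper bounds at $\kappa R$ and at $R/\kappa$ show that the regions $|\zeta|\le\kappa R$ and $|\zeta|\ge R/\kappa$ contribute $O(\kappa/R)$ to this integral. So for a small fixed $\kappa$, the annulus between them carries $F$-mass $\gtrsim1/R$. With $R=\kappa|\omega|$, the expression \eqref{polar} is $\gtrsim|\omega|^{-d-1}$. \qed

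\end{document}
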